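\documentclass[fleqn]{llncs}
\usepackage{latexsym,amsmath,amssymb,times}

\newcommand{\bel}{\mathit{Bel}}
\newcommand{\EF}{\mathit{EF}}
\newcommand{\EC}{\mathcal{EC}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\useq}[1]{\boldsymbol{#1}}
\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\fneg}{\mathord{\sim}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\tEX}{\mathsf{EX}\,}
\newcommand{\tEF}{\mathsf{EF}\,}
\newcommand{\tAG}{\mathsf{AG}\,}
\newcommand{\tempevo}{\textsc{TempEvo}}
\newcommand{\tempsel}{\textsc{TempSel}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\gad}{\mathfrak{g}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{When Is Reasoning about \\ Evolving Knowledge Bases Decidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Eiter, Fink, Sabbatini, and Tompits introduced a temporal logic for knowledge
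bases which evolve under an update policy, and used \emph{locality} of the
update semantics to obtain decidability. We ask whether locality is also
necessary. We consider finite-memory policies and arbitrary propositional
semantics which are \emph{modular}, i.e., invariant under renaming, independent
on disjoint alphabets, and correct on a single fact. Two problems turn out to be
decidable exactly if the semantics is computable and effectively local: whether
the choices of a nondeterministic policy can be resolved so that a formula
holds, and whether a deterministic policy with one counter satisfies a formula.
For every computable modular semantics which is not local, the first problem is
$\Sigma^1_1$-complete, already for a fixed alphabet and formula. For
deterministic policies without a counter, we prove undecidability unless
repeated updates act periodically; this applies to the ranking operator of
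Darwiche and Pearl. For these policies, however, locality is not necessary. Our
counterexample rests on an infinite connected graph, given by two computable
permutations, whose theory in transitive closure logic is decidable.
\end{abstract}

\noindent{\bf Keywords:} logic program updates, iterated belief change, temporal
reasoning, locality, undecidability, transitive closure logic

\section{Introduction}

An agent which maintains a knowledge base needs a policy, which decides what to
incorporate when an event occurs, and a semantics, which determines what is
believed after a sequence of updates. Eiter, Fink, Sabbatini, and Tompits
\cite{efst} combined the two in the notion of an \emph{evolution frame}, and
studied the problem \tempevo\ of checking a branching-time property of the
resulting evolution. The semantics enters their framework as an abstract belief
operator, so that many approaches to updating can be treated at once.

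Even over a finite alphabet, there are infinitely many update histories. To
obtain finite models, the authors of \cite{efst} introduced \emph{locality}: for
some $k$, two histories which cannot be told apart by $k$ further updates cannot
be told apart at all. They proved that update answer sets \cite{causal} are
local, and asked for further properties of belief operators and their
computational consequences. Natural operators do fail to be local, for instance
those which count rejected rules or maintain numerical ranks. This alone does
not preclude verification, since many infinite-state systems have decidable
temporal properties.

\medskip\noindent{\bf Main problems addressed.}
We ask whether \emph{any} non-local semantics admits decidable temporal
reasoning. The question makes sense only for restricted policies, since a policy
which inspects the whole history can run a Turing machine by itself. We
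therefore consider policies which read the current beliefs and have finite
memory. About the semantics we assume only \emph{modularity}: names of atoms are
irrelevant, updates over disjoint alphabets interact only through inconsistency,
and a single fact is treated as expected. In particular, no arithmetic structure
is assumed, and there need be no way to copy, reset, or undo anything.

\medskip\noindent{\bf Main results.}
All results concern propositional modular belief operators.

\begin{enumerate}
\item The following are equivalent (Theorem~\ref{thm:main}): the operator is
computable and local, with $k$ computable from the alphabet; it is decidable
whether a nondeterministic policy satisfies a formula under some selection
function; \tempevo\ is decidable for deterministic policies with one counter.
For every computable non-local operator, the selection problem is
$\Sigma^1_1$-complete (Theorem~\ref{thm:sel}).

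\item If non-locality is witnessed by a finite set of updates which never cause
inconsistency, it is already undecidable whether some selection function avoids
a given fact. For a local operator and a fixed alphabet, this takes polynomial
time (Theorem~\ref{thm:avoid}).

\item For deterministic policies without a counter, \tempevo\ is undecidable
unless the repetition of each update sequence acts eventually periodically
(Theorem~\ref{thm:periodic}). This applies to the ranking operator of Darwiche
and Pearl \cite{dp}, and to update answer sets with fewest rejections.

\item The counter in the first result cannot be dropped. There is a non-local
operator for which \tempevo\ is decidable for all deterministic policies without
a counter (Theorem~\ref{thm:exception}). To obtain it, we construct an infinite
connected graph of bounded degree, with ordered edges, whose theory in
transitive closure logic is decidable (Theorem~\ref{thm:graph}).
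\end{enumerate}

Sections~\ref{sec:prel} and~\ref{sec:policies} introduce operators, policies,
and the reasoning problems. Section~\ref{sec:pebbles} shows how a policy can
work with several copies of an unknown semantics, and Section~\ref{sec:undec}
derives the first three results. Section~\ref{sec:exception} proves the fourth.
Related work is discussed in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prel}

We use propositional extended logic programs over a countably infinite supply of
atoms. An \emph{alphabet} is a nonempty finite set of atoms. Rule bodies are
sets, so the set $\lang_A$ of rules over an alphabet $A$ is finite. An
\emph{update sequence} is a finite sequence of programs. We write $+$ for
concatenation and $\varepsilon$ for the empty sequence, which represents the
empty knowledge base.

A \emph{belief operator} assigns a set $\bel(\useq P)$ of rules to each update
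sequence $\useq P$. It is \emph{computable} if $r\in\bel(\useq P)$ is decidable.
We put $\bel_A(\useq P)=\bel(\useq P)\cap\lang_A$ and identify facts with
literals. A sequence is \emph{inconsistent} if both $p$ and $\neg p$ are
believed for some atom $p$. We assume throughout that every rule is believed in
this case, as happens when there is no answer set.

\subsection{Locality}

\begin{definition}
Let $U$ be a set of programs over an alphabet $A$. Sequences
$\useq P,\useq Q\in U^*$ are \emph{$k$-equivalent} if
$\bel_A(\useq P+\useq R)=\bel_A(\useq Q+\useq R)$ for all $\useq R\in U^*$ of
length at most $k$, and \emph{strongly equivalent} if this holds for all $k$.
The operator is \emph{local on $U$} if, for some $k$, $k$-equivalence implies
strong equivalence. It is \emph{local over $A$} if it is local on the set of all
programs over $A$, and \emph{local} if it is local over each alphabet. It is
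\emph{effectively local} if, moreover, $k$ can be computed from the alphabet.
\end{definition}

Thus we require the property introduced in \cite{efst} for each alphabet
separately. The \emph{state graph} of $U$ has the strong equivalence classes as
vertices. Its root is $o=[\varepsilon]$, words $w\in U^*$ act by
$[\useq P]w=[\useq P+w]$, and each vertex $x$ carries a belief set $\bel_A(x)$.
For distinct vertices $x,y$, there is a word $w$ with
$\bel_A(xw)\neq\bel_A(yw)$. We write $d(x)$ for the length of a shortest word
leading from $o$ to $x$. The next lemma is standard (cf.\ \cite{moore} and
\cite[Theorem~2]{efst}).

\begin{lemma}\label{lem:moore}
$\bel$ is local on $U$ iff the state graph is finite. If the graph has $n$
vertices, one can take $k=n$. If $\bel$ is computable and a suitable $k$ is
given, the graph can be computed.
\end{lemma}

\begin{proof}
There are finitely many belief sets over $A$, so $k$-equivalence has finite
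index. Conversely, $(k+1)$-equivalence means equal beliefs and $k$-equivalence
after each single update. Hence the descending chain of these relations is
constant once two consecutive members agree, which happens within $n$ steps.
Finally, a finite state graph can be built by breadth-first search whenever
strong equivalence is decidable. \eop
\end{proof}

\subsection{Modular operators}

\begin{definition}
A belief operator is \emph{modular} if the following conditions hold.
\begin{description}
\item[\rm(M1)] $\bel(\pi\useq P)=\pi\bel(\useq P)$ for each permutation $\pi$ of
the atoms.
\item[\rm(M2)] Let $\useq P$ be an interleaving of sequences $\useq P_A$ and
$\useq P_B$ over disjoint alphabets $A$ and $B$. Then $\useq P$ is consistent
iff $\useq P_A$ and $\useq P_B$ are, and in this case
$\bel_A(\useq P)=\bel_A(\useq P_A)$.
\item[\rm(M3)] For each atom $p$, the sequences $\varepsilon$ and $(\{p\la\})$
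are consistent, and $p$ is believed in the second but not in the first.
\end{description}
\end{definition}

By induction, (M2) extends to any finite number of disjoint alphabets.

\begin{example}
The operator $\bel_E$ of update answer sets \cite{causal,efst} is modular, since
a rule rejects only rules for the same atom, and answer sets over disjoint
alphabets combine freely. It is effectively local, with $k=1$
\cite[Theorem~4]{efst}.
\end{example}

\begin{example}\label{ex:count}
Let $\bel_\#$ use only those update answer sets which reject the fewest
occurrences of rules. For $\bel_\kappa$, read rules classically and maintain a
rank for each valuation, initially $0$. Following Darwiche and Pearl \cite{dp},
an update subtracts the least rank of its models from the rank of each of its
models, and adds $1$ to all other ranks. Unsatisfiable updates are skipped. The
rules true in all valuations of rank $0$ are believed. Both operators are
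modular, because rejections and ranks add up over disjoint alphabets.

Now update $n\geq1$ times by $\{p\la\}$, then $m\geq1$ times by $\{q\la\}$, and
finally by $\{\neg p\la\naf\neg q,\ \neg q\la\naf\neg p\}$. Under either
operator, giving up $p$ costs $n$ and giving up $q$ costs $m$, so $p$ is
believed iff $m<n$. Hence the sequences $(\{p\la\})^n$, $n\geq 1$, are pairwise
inequivalent, and neither operator is local.
\end{example}

\section{Policies and Reasoning Problems}\label{sec:policies}

\begin{definition}
A \emph{policy} over an alphabet $B$ consists of a finite set of control states,
an initial control state, a nonempty finite set $\EC$ of events, and a table.
For each control state, subset of $\lang_B$, and event, the table lists a
nonempty finite set of \emph{options} $(q,\useq R)$, where $q$ is a control
state and $\useq R$ is an update sequence over $B$. The policy is
\emph{deterministic} if there is always exactly one option.
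\end{definition}

The evolution starts with the update sequence $\varepsilon$. When an event
occurs, an option $(q,\useq R)$ is chosen for the current control state, the
current beliefs over $B$, and the event. Control passes to $q$, and $\useq R$ is
appended to the update sequence. A \emph{selection function} $\sigma$ makes this
choice depending on all events so far. Each $\sigma$ yields an evolution frame
$\EF_\sigma$, as proposed for nondeterministic policies in
\cite[Section~3.3]{efst}. Its knowledge states form the tree $\EC^*$. Events
serve only as names, and may be coded as sets of facts over extra atoms.

A deterministic policy \emph{with a counter} also stores a natural number,
initially $0$. Its table may test this number for zero, increment it, and
decrement it when it is positive. Policies have no counter unless we say so.

Formulas are those of the logic \textsf{EKBL} \cite{efst}, i.e., CTL formulas
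whose atoms are rules; a rule holds in a knowledge state iff it is believed
there. For a fixed belief operator, we study two problems.

\begin{description}
\item[\rm\tempevo:] Given a deterministic policy and a formula over its
alphabet, does the formula hold in the initial knowledge state?
\item[\rm\tempsel:] Given a policy and a formula over its alphabet, does the
formula hold in the initial knowledge state of $\EF_\sigma$ for some $\sigma$?
\end{description}

By negation, \tempsel\ also covers the question whether a formula holds under
all selection functions. We note that the finite-index result
\cite[Theorem~3]{efst} needs some such restriction on policies: under $\bel_E$,
inserting $p$ at square time points and $\neg p$ at all others yields infinitely
many inequivalent knowledge states.

\begin{theorem}\label{thm:main}
For a modular belief operator, the following are equivalent:
\begin{enumerate}
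\item the operator is computable and effectively local;
\item \tempsel\ is decidable;
\item \tempevo\ is decidable for deterministic policies with a counter.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1\Rightarrow2,3)$. Compute the state graph of all programs over $B$. The
behavior of the policy depends on the update sequence only through its vertex.
A selection function labels the tree $\EC^*$ with finitely many values. From
this labeling, the control state and vertex at each node are definable in
monadic second-order logic, and so is the truth of the formula. Thus \tempsel\
is decidable by Rabin's theorem \cite{rabin}. For a deterministic policy with a
counter, the tree is the unfolding of a pushdown graph. Such graphs have
decidable monadic theories \cite{ms}, and CTL is invariant under unfolding. The
converse implications are proved in Section~\ref{sec:finish}. \eop
\end{proof}

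\section{Pebble Systems}\label{sec:pebbles}

Let $\bel$ be modular, let $U$ be the set of all programs over an alphabet $A$,
and let $G$ be its state graph. By updating renamed copies of $A$, a policy can
move several pebbles on $G$. One inconsistent copy, however, hides the beliefs
of all the others. In this section we remove this difficulty.

A vertex is \emph{live} if a consistent vertex is reachable from it, and
\emph{dead} otherwise. The root is live, and so are all predecessors of live
vertices. There is at most one dead vertex, and every update fixes it.

A \emph{pebble system} has finitely many control states, each carrying a set of
\emph{labels}, finitely many events, and pebbles $x_0,\ldots,x_m$, which start
at $o$. For each control state and event, it has a finite set of options; if the
set is empty, the event is disabled. An option names the next control state and,
for each pebble, a word by which it moves. The system is deterministic if there
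is never more than one option, and it may then have a counter. A selection
function yields a tree of configurations, from which we \emph{delete all nodes
where some pebble is dead}.

\emph{Pebble formulas} are evaluated on this tree. They are built by Boolean
connectives, $\mathsf{EX}$, and $\E(\cdot\U\cdot)$ from labels and tests
$[x_ia=x_j]$, where $i\neq j$ and $a\in U\cup\{\varepsilon\}$. Paths witnessing
an until-formula are finite.

\begin{lemma}\label{lem:pebble}
From $A$, a pebble system, and a pebble formula $\psi$, one can compute a policy
and a formula $\varphi$ such that some selection function satisfies $\psi$ iff
some selection function satisfies $\varphi$. The policy is deterministic if the
system is, and has a counter only if the system has one. Its alphabet and
$\varphi$ depend only on $A$, $m$, and $\psi$.
\end{lemma}

\begin{proof}
To \emph{relativize} a formula to $\theta$, we add the conjunct $\theta$ to each
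argument of each temporal operator.

\smallskip\noindent\emph{Step 1: Removing the tests.}
For the moment, we admit atoms $\langle i{:}X\rangle$, meaning $\bel_A(x_i)=X$.
Give all control states a new label $\id{old}$, and relativize $\psi$ to it. For
each test $[x_ia=x_j]$, add a control state $c$, and an event which leads from
each old state to $c$ while moving $x_i$ by $a$. In $c$, an event $b\in U$ moves
both $x_i$ and $x_j$ by $b$. An event $(h,b)$, for $h\in\{i,j\}$, moves only
$x_h$ by $b$ and enters a state $t_{h,b}$ in which all events are disabled. New
states are labeled by their names. With $\oplus$ for exclusive disjunction, let
\[
\id{diff}\;=\;\bigvee_X\big(\langle i{:}X\rangle\oplus\langle j{:}X\rangle\big)
\;\vee\;\bigvee_b\big(\tEX t_{i,b}\oplus\tEX t_{j,b}\big),
\]
and replace the test by $\tEX\big(c\wedge\fneg\E(c\U(c\wedge\id{diff}))\big)$.

If $x_ia=x_j$, this formula is true. If $x_ia$ is dead, it is false, and so is
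the test. Otherwise $y=x_ia$ and $z=x_j$ are distinct and live. Take $w$ with
$\bel_A(yw)\neq\bel_A(zw)$, and let $v$ be its longest prefix for which $yv$ and
$zv$ are both live. If $v=w$, the first part of $\id{diff}$ holds after $v$. If
not, let $b$ be the next letter. The vertices $yvb$ and $zvb$ are distinct, so
exactly one of them is dead, and the second part of $\id{diff}$ holds after $v$.
The replacement is thus correct.

\smallskip\noindent\emph{Step 2: The policy.}
The alphabet consists of a copy $A_i$ of $A$ for each pebble, an atom $z$ which
is never updated, and the following \emph{flags}: $g$, $g'$, an atom $f_\lambda$
for each label $\lambda$ in the formula, and an atom $f_i$ for each pebble. The
policy simulates the system, moving $x_i$ by appending the corresponding
programs over $A_i$.

For each flag $f$, a new event inserts the fact $f$ and starts \emph{probe} $f$,
which is never left. As exceptions, disabled events start probe $g$, and so does
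the event for $f_\lambda$ when the control state lacks $\lambda$. Within a
probe, an event $(i,b)$ moves $x_i$ by $b$, except that $x_i$ is frozen in probe
$f_i$. All other events do nothing there.

By modularity, a knowledge state is consistent iff all pebbles are on consistent
vertices. In that case, the beliefs over $A_i$ are a copy of $\bel_A(x_i)$, a
flag is believed iff it was inserted, and $z$ is not believed. Otherwise
everything is believed. So $\id{cons}=\fneg z$ expresses consistency. Put
\begin{align*}
\id{sim}&=\tEF(\id{cons}\wedge g)\wedge\tEF(\id{cons}\wedge g'),\\
\langle f\rangle\chi&=\tEX\big(\tAG f\wedge\tEF(\id{cons}\wedge\chi)\big).
\end{align*}
The formula $\id{sim}$ holds exactly in the simulation states whose pebbles are
all live. Indeed, from such a state one can start either probe and move each
pebble to a consistent vertex. A dead pebble excludes consistency forever, and
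within a probe only one flag has been inserted.

In a state satisfying $\id{sim}$, only a successor in probe $f$ can witness
$\langle f\rangle\chi$: any other successor with live pebbles leads to a
consistent state without $f$. Hence $\langle f_\lambda\rangle\top$ expresses
$\lambda$. If $X$ is a consistent belief set, $\langle i{:}X\rangle$ is
expressed by $\langle f_i\rangle\chi$, where $\chi$ says that the beliefs over
$A_i$ are the copy of $X$. Inconsistency of $x_i$ is expressed by
$\fneg\langle f_i\rangle\top$. We obtain $\varphi$ by relativizing to $\id{sim}$
and then substituting these formulas. Neither step adds any choice of options.
\eop
\end{proof}

\section{Undecidability}\label{sec:undec}

Pebbles move only forward, so we represent counters by differences. A
\emph{pointer machine} has pointers $n_0,n_1,n_2$, initially $0$, and finitely
many locations, one initial and one marked. Each location has at most two
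successors and an instruction $\id{skip}$, $\id{adv}_j$ ($j=0,1,2$),
$\id{eq}_i$, or $\id{lt}_i$ ($i=1,2$). Leaving a location with $\id{adv}_j$
increments $n_j$. A location with $\id{eq}_i$ can be left only if $n_0=n_i$, and
one with $\id{lt}_i$ only if $n_0<n_i$. The initial instruction is $\id{skip}$.

A two-counter machine becomes a pointer machine by storing counter $i$ as
$n_i-n_0$. An increment is $\id{adv}_i$, and a decrement is
$\id{lt}_i;\id{adv}_{3-i};\id{adv}_0$. We use only machines obtained in this
way, so $n_0\leq n_1,n_2$ holds along every run. Reachability of the marked
location is $\Sigma^0_1$-hard \cite{minsky}. The existence of a \emph{recurring}
run, which visits it infinitely often, is $\Sigma^1_1$-hard \cite{ah}.

\subsection{Selection functions}

\begin{theorem}\label{thm:sel}
If $\bel$ is modular and not local, then \tempsel\ is $\Sigma^1_1$-hard for a
fixed alphabet and a fixed formula. If $\bel$ is also computable, then \tempsel\
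is $\Sigma^1_1$-complete.
\end{theorem}

\begin{proof}
\emph{Membership.} Guess $\sigma$ and the truth values of all subformulas at all
knowledge states. Their correctness is an arithmetical condition. For universal
until-formulas, this follows from K\"onig's lemma, as $\EC$ is finite.

\smallskip\noindent\emph{Hardness.}
Choose $A$ such that $G$ is infinite. K\"onig's lemma, applied to a
breadth-first tree, yields a path $z_0,z_1,\ldots$ with $d(z_n)=n$ for all $n$.
All its vertices are live. We represent $n_j$ by $d(x_j)$, and use two more
pebbles $x_3,x_4$ to compare distances.

Given a pointer machine, take control states $(\ell,a)$, where $\ell$ is a
location and $a\in U$; the initial one has an arbitrary letter $a$. They are
labeled by $\id{run}$, by the instruction of $\ell$, and by $\id{mark}$ if
$\ell$ is marked. The event $\id{step}$ moves $x_j$ by $a$ if the instruction is
$\id{adv}_j$. Its options lead to all $(\ell',a')$ where $\ell'$ is a successor
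of $\ell$.

A \emph{claim} $C=(i,j,a)$ asserts that $d(x_i)<d(x_ja)$. The state $(\ell,a)$
is labeled by the claim $(j,j,a)$ if its instruction is $\id{adv}_j$, and by
$(0,i,\varepsilon)$ if it is $\id{lt}_i$. From a state with claim $C$, the event
$\id{object}$ leads to a state $s_C$. There, an event $b\in U$ moves $x_4$ by
$b$ and leads to $r_C$. From $r_C$, the event $\id{step}$ returns to $s_C$; its
options move $x_3$ by one letter or leave it in place. These states are labeled
by their names. Let $\psi$ be $\mathsf{AG}$ applied to the conjunction of the
following formulas, for all $i$ and all claims $C=(i,j,a)$:
\begin{align}
\id{run}&\supset\tEX\E\big(\id{run}\U(\id{run}\wedge\id{mark})\big),
  \label{f:1}\\
\id{eq}_i&\supset[x_0=x_i],\label{f:2}\\
C&\supset\fneg[x_ja=x_4],\label{f:3}\\
r_C&\supset\big(\tEX s_C\wedge([x_ja=x_4]\supset[x_i=x_3])\big).\label{f:4}
\end{align}
We show that some selection function satisfies $\psi$ iff there is a recurring
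run. The result then follows from Lemma~\ref{lem:pebble}.

\smallskip\noindent\emph{If part.}
Follow the run, keeping $x_j$ at $z_{n_j}$ for $j\leq2$. Then (\ref{f:1}) and
(\ref{f:2}) hold, and all claims are true. Since $x_4=o$ at the $\id{run}$
nodes, (\ref{f:3}) holds. After an objection, move $x_3$ along a shortest path
to $x_i$ and keep it there. If $x_4=x_ja$ after $t$ moves, then
$t-1\geq d(x_i)$, so $x_3$ has arrived. This gives (\ref{f:4}).

\smallskip\noindent\emph{Only-if part.}
The $\id{run}$ nodes form a single path. By (\ref{f:1}), it is infinite and has
infinitely many marked nodes. Consider a claim $(i,j,a)$ on it. The vertex
$x_ja$ is live, since the path continues, and $t=d(x_ja)\geq1$ by (\ref{f:3}).
Raise an objection and move $x_4$ to $x_ja$ in $t$ steps. By (\ref{f:4}), all
nodes on the way belong to the tree, and in the end $x_3=x_i$. As $x_3$ has
moved at most $t-1$ times, the claim is true. Therefore $\id{adv}_j$ increases
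$d(x_j)$ by exactly one, and with (\ref{f:2}) all tests are respected. The path
describes a recurring run. \eop
\end{proof}

\subsection{Policies with a counter}\label{sec:finish}

\begin{theorem}\label{thm:counter}
If $\bel$ is modular and not local, then \tempevo\ for deterministic policies
with a counter is undecidable, even for a fixed alphabet and a fixed formula.
\end{theorem}

\begin{proof}
In the previous system, make each option of $\id{step}$ at a $\id{run}$ state a
separate event, and let an objection to $C=(i,j,a)$ lead to a state $u_C$.
There, an event $b\in U$ moves $x_3$ by $b$ and increments the counter, and one
further event leads to a state $v_C$. In $v_C$, an event $b\in U$ is enabled if
the counter is positive; it moves $x_4$ by $b$ and decrements the counter. Put
\begin{align*}
\id{near}_C&=\tEX\E\big(v_C\U(v_C\wedge[x_ja=x_4])\big),\\
\id{less}_C&=\tEX\E\big(u_C\U(u_C\wedge[x_i=x_3]\wedge\fneg\id{near}_C)\big).
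\end{align*}
If $x_ja$ is live, $\id{less}_C$ says that, for some $n$, a word of length $n$
leads from $o$ to $x_i$ and no word of length at most $n$ leads to $x_ja$. This
is the claim $C$. Let $\id{ok}$ be the conjunction of all formulas (\ref{f:2})
and $C\supset\id{less}_C$. As before,
$\E((\id{run}\wedge\id{ok})\U(\id{run}\wedge\id{mark}))$ holds iff the marked
location is reachable. \eop
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, continued]
Assume 2 or 3. By Theorems~\ref{thm:sel} and~\ref{thm:counter}, $\bel$ is local.
In both cases \tempevo\ is decidable for deterministic policies without a
counter. Checking $\tEX r$ for a policy which appends $\useq P$ decides
$r\in\bel(\useq P)$. By Lemma~\ref{lem:pebble}, we can decide, uniformly in $A$,
whether $[\useq P]$ is live: move a pebble by $\useq P$ and check $\tEX\top$.
With two pebbles and a test, we can decide whether two live vertices are equal.
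So strong equivalence is decidable, and breadth-first search computes the finite
state graph. Its size is a suitable $k$, by Lemma~\ref{lem:moore}. \eop
\end{proof}

\subsection{Avoidance}

The \emph{avoidance problem} is \tempsel\ for the formula $\tAG\fneg\id{fail}$,
where $\id{fail}$ is an atom. Equality of vertices can no longer be tested by a
subformula, so we use a different representation of numbers.

\begin{theorem}\label{thm:avoid}
Let $\bel$ be modular.
\begin{enumerate}
\item If $\bel$ is local over a fixed alphabet $B$, then avoidance for policies
over $B$ is decidable in polynomial time.
\item If $\bel$ is not local on some set $U$ of programs over an alphabet $A$,
and all sequences in $U^*$ are consistent, then avoidance is $\Pi^0_1$-hard over
a fixed alphabet. It is $\Pi^0_1$-complete if $\bel$ is also computable.
\end{enumerate}
\end{theorem}

\begin{proof}
Avoidance is a safety game between the environment, which picks events, and the
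selector, who picks options. In Part~1, it is played on the product of the
control states with a fixed finite graph. Membership in Part~2 holds since, by
finite branching, the selector wins iff she can avoid $\id{fail}$ for $n$ steps,
for every $n$.

For hardness, call a pair $g=(x,y)$ of vertices of the state graph of $U$ a
\emph{gauge}. Put $gw=(xw,yw)$, and let $\|g\|$ be the least length of a word
$w$ with $\bel_A(xw)\neq\bel_A(yw)$, or $\infty$ if there is none. Non-locality
means that the finite values are unbounded. A letter lowers the value by at most
one, and each positive finite value is lowered by some letter. The policy keeps
gauges $g_0,g_1,g_2,h$ on eight copies of $A$. By modularity, it sees in the
beliefs whether a gauge has value $0$.

In the \emph{race} for $\|g\|\leq\|g'\|$, the following round is repeated. If
$\|g\|=0$, the environment wins. Otherwise, if $\|g'\|=0$, the selector wins.
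Otherwise the environment applies a letter to $g$, and the selector applies one
to $g'$. In the race for $\|g\|<\|g'\|$, the two checks are made in the opposite
order. The selector wins all infinite plays. So the environment wins a race iff
the inequality holds and $\|g\|<\infty$. We call the inequality \emph{valid} in
this case.

Given a pointer machine, the environment first moves the first components of
$g_0,g_1,g_2$ together, and then the second components, for as long as it likes.
The three gauges now have a common value $N$, and $N-\|g_j\|$ represents $n_j$.
The environment then chooses a path through the locations. At $\id{eq}_i$ it
asserts $\|g_0\|\leq\|g_i\|$, and at $\id{lt}_i$ it asserts $\|g_i\|<\|g_0\|$.
At $\id{adv}_j$ it names a letter $a$ and asserts $\|g_ja\|<\|g_j\|$.

If the selector accepts, the simulation continues, with $a$ applied to $g_j$ in
the last case. If she objects to a test, the corresponding race decides the
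game. If she objects to an advance, the environment moves $h$ to a pair of its
choice. She then chooses between the race for $\|h\|\leq\|g_j\|$ and, after $a$
has been applied, the race for $\|g_ja\|<\|h\|$. The environment can win both
iff its assertion is valid, as it may take $h=g_j$. It also wins on reaching the
marked location. The policy inserts $\id{fail}$, once, when the environment has
won. Events are ignored at the selector's turns, and an event which denotes no
legal move is read as a fixed legal one.

If a run of length $t$ reaches the marked location, the environment chooses a
finite $N\geq t$, makes only valid assertions, and wins. Otherwise the selector
objects to the first invalid assertion. A play without such an assertion follows
a run of the machine (for $N=\infty$, no assertion is valid), so she wins. \eop
\end{proof}

\subsection{Deterministic policies without a counter}

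We call $\bel$ \emph{periodic} if, for each alphabet $A$ and sequence $w$ over
$A$, there are $m<n$ such that $xw^m=xw^n$ for all vertices $x$ of the state
graph of all programs over $A$. Local operators are periodic. The two operators
of Example~\ref{ex:count} are not.

\begin{theorem}\label{thm:periodic}
If $\bel$ is modular and not periodic, then \tempevo\ for deterministic policies
without a counter is undecidable, even for a fixed alphabet and a fixed formula.
\end{theorem}

\begin{proof}
Let $A$ and $w$ violate periodicity. The sets $\{xw^n\mid n\geq0\}$ are not
bounded in size, since a bound $K$ would give $xw^K=xw^{K+K!}$ for all $x$. Our
pebble system first lets events move $x_0,\ldots,x_3$ together to any vertex
$x$. In a second phase, labeled $\id{aim}$, it moves $x_3$ by $w$ any number of
times. It then follows the locations of the pointer machine, labeled as before,
with $\id{adv}_j$ moving $x_j$ by $w$. Let $\id{ok}$ say that $x_0,x_1,x_2$
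differ from $x_3$, that $\id{eq}_i$ implies $[x_0=x_i]$, and that $\id{lt}_i$
implies $\fneg[x_0=x_i]$. Consider
\[
\tEF\big(\id{aim}\wedge
\tEX\E((\id{run}\wedge\id{ok})\U(\id{run}\wedge\id{mark}))\big).
\]
Suppose it holds, and let $N$ be least with $x_3=xw^N$. Then $x,xw,\ldots,xw^N$
are distinct, since a repetition would yield a smaller $N$. While $\id{ok}$
holds, all pointers stay below $N$, so all tests are faithful, and the marked
location is reachable. Conversely, let a run reach it with pointers below $N$.
Choose $x$ such that $x,\ldots,xw^{N+1}$ are distinct. Then $xw^N$ is live, and
placing $x_3$ there satisfies the formula. Now apply Lemma~\ref{lem:pebble}.
\eop
\end{proof}

\section{Decidability without Locality}\label{sec:exception}

One may hope to replace ``periodic'' by ``local'' in
Theorem~\ref{thm:periodic}. This is impossible.

\begin{theorem}\label{thm:exception}
There is a computable modular belief operator which is not local, under which
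all sequences are consistent, and for which \tempevo\ is decidable for
deterministic policies without a counter.
\end{theorem}

In this section, $F$ is the free group on two generators $a,b$. A \emph{graph}
is a set $Z$ with a right action of $F$ and a root $o$. It is connected if the
action is transitive, and its \emph{girth} exceeds $r$ if no nontrivial element
of length at most $r$ fixes a point. Atomic formulas are equations between terms
$xg$ and $og$, where $g\in F$. A $k$-dimensional \emph{system} consists of a
finite set $C$ of control states and a relation $\to$ on $C\times Z^k$, given by
a formula for each pair of control states. FO(TC) extends first-order logic by
the reflexive transitive closures $\to^*$ of systems.

\begin{theorem}\label{thm:graph}
There is a computable infinite connected graph, with $oa\neq o$, whose
{\rm FO(TC)} theory is decidable. Moreover, for every infinite path
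$c_0\to c_1\to\cdots$ of an {\rm FO(TC)}-definable system on this graph, there
are $i<j$ with $c_j\to^*c_i$.
\end{theorem}

We build the graph in layers, each of which makes some reachability relation
quantifier-free, however the remaining layers are chosen. The main point is to
ensure that a pebble which stays away from the others is either confined to a
bounded region or free to go anywhere, up to a finite invariant.

\subsection{Gadgets}

Given a graph $Z'$, put $W=\{1,\ldots,5\}\times Z'$. We fix a set $\Lambda$ of
27 names for permutations of $W$ of order five. Three of them, one for each
$g\in\{1,a,b\}$, have the cycles
\[
(1,z)\mapsto(2,zg)\mapsto(3,z)\mapsto(4,z)\mapsto(5,z)\mapsto(1,z)
\qquad(z\in Z').
\]
The others are the 24 five-cycles on $\{1,\ldots,5\}\times\{o\}$. If $Z'$ is
connected, these permutations generate a transitive group $Q$.

\begin{lemma}\label{lem:word}
Let $Z'$ be connected, let $\nu$ be a nonzero residue modulo $5$, and let $\pi$
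be a three-cycle on $W$. There is a word over $\Lambda$, containing each letter
a multiple of five times, which evaluates to $\pi$ when each $s$ is read as
$s^\nu$, and to the identity when each $s$ is read as $s^{\nu'}$, for any
residue $\nu'\neq\nu$.
\end{lemma}

\begin{proof}
Link two points if some three-cycle in $Q$ moves both. The group $Q$ permutes
the resulting components, and each generator preserves the one containing
$\{1,\ldots,5\}\times\{o\}$. So there is only one component, and $Q$ contains
the simple group $\Alt$ of even permutations of finite support.

Let $\Gamma$ be the free product of groups of order five generated by the
letters in $\Lambda$, and let $\phi_\nu:\Gamma\to Q$ send $s$ to $s^\nu$. It is
onto. Given $\nu'\neq\nu$, take non-commuting five-cycles $x,y\in\Lambda$, and
let $z\in\Lambda$ name the five-cycle $x^{\nu'}yx^{-\nu'}$. The word
$z^{-1}xyx^{-1}$ is killed by $\phi_{\nu'}$, and $\phi_\nu$ maps it to a
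nontrivial element of $\Alt$. Hence $\phi_\nu(\ker\phi_{\nu'})$, being normal in
$Q$, contains $\Alt$. Since $[\Alt,\Alt]=\Alt$, the normal subgroups of $\Gamma$
whose image contains $\Alt$ include $[\Gamma,\Gamma]$ and are closed under
finite intersection. Choose a preimage of $\pi$ in
$[\Gamma,\Gamma]\cap\bigcap_{\nu'\neq\nu}\ker\phi_{\nu'}$. \eop
\end{proof}

A \emph{gadget} $\gad$ is a finite quotient $S$ of $F$ in whose Cayley graph
some edges $(y,c)$, with $y\in S$ and $c\in\{a,b\}$, are \emph{marked} by a
letter of $\Lambda$. No marked edge is incident with $1$. The graph $\gad(Z')$
has universe $S\times W$ and root $(1,(1,o))$. We put $(y,w)c=(yc,ws)$ if
$(y,c)$ is marked by $s$, and $(y,w)c=(yc,w)$ otherwise. We require that
$\gad(Z')$ is connected whenever $Z'$ is.

A step in $\gad(Z')$ moves the $Z'$-coordinate by at most one step. By
distinguishing cases for the finite coordinates, each formula about $\gad(Z')$
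\emph{translates} into finitely many formulas about $Z'$. In systems, these
coordinates become part of the control state. Translation keeps quantifier-free
formulas quantifier-free, and increases neither the dimension of systems nor the
nesting depth of quantifiers and closures.

\subsection{Scattered pebbles}

A \emph{walker} is a finite directed multigraph of control states whose edges
are labeled by $k$-tuples over $F\cup\{*\}$, where $k\geq 1$. Fix $r\geq1$.
Along an edge, pebble $j$ is multiplied by the $j$-th entry. If this entry is
$*$, it jumps to any point at distance more than $r$ from the positions of all
pebbles before the step. We treat the root as a pebble $0$ which never moves.
Points are \emph{$\rho$-scattered} if their pairwise distances exceed $\rho$. A
\emph{flight} is a sequence of steps in which the pebbles are $2r$-scattered in
every configuration.

\begin{lemma}\label{lem:flight}
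Given a walker and $r$, one can compute a gadget $\gad$, a number $R\geq2r$, and
a relation $\Theta$ on configurations which is quantifier-free over $Z'$, such
that the following holds for each infinite connected $Z'$. The girth of
$\gad(Z')$ exceeds $2r$. If $c,c'$ are configurations in $\gad(Z')$, each with
$R$-scattered $Z'$-coordinates, and their control states lie in the same
strongly connected component, then $\Theta(c,c')$ holds iff there is a flight
from $c$ to $c'$.
\end{lemma}

\begin{proof}
Add an isolated state with two edges to itself, which move only pebble $1$, by
$a$ and by $b$. In each strongly connected component $D$, fix a base state, and
call a closed path at this state a \emph{loop}. Pebble $j$ is \emph{jumping} in
$D$ if some edge of $D$ makes it jump. Otherwise each loop $h$ moves it by an
element $h_j\in F$. We then call $j$ \emph{rigid} if all $h_j$ lie in one cyclic
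subgroup, and \emph{active} if not. In the latter case, two of them do not
commute.

Embed $F$ in $\mathrm{PSL}_2(\mathbb Z)$ and let $S=\mathrm{PSL}_2(p)$, for a
large prime $p\equiv2\pmod5$. \emph{Bounded} means bounded independently of $p$,
and so are the constants in $O(\cdot)$. We use the following classical facts
\cite{dickson,dsv}.
\begin{description}
\item[\rm(S1)] For large $p$, an equation between words of bounded length holds
in $S$ only if it holds in $F$. This gives the required girth.
\item[\rm(S2)] Proper subgroups of $S$ are metabelian or have at most 60
elements. By (S1), two non-commuting words of bounded length therefore generate
$S$.
\item[\rm(S3)] $S$ is simple of order $N=p(p^2-1)/2$, which is prime to $5$, and
its elements have order at most $p$. Its automorphisms are conjugations by
elements of $\mathrm{PGL}_2(p)$, where each nontrivial element has a centralizer
of order at most $2(p+1)$.
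\end{description}

For the loops $h$ of $D$, the tuples $(h_j)_j$ over all non-jumping $j$, read in
$S$, form a finite group $H_D$. By (S2), it projects onto $S$ in each active
coordinate. If a rigid pebble crosses Cayley edges $(y,c)$ and $(y',c')$ along
one path in $D$, then $y^{-1}y'$ has the form $gg'g''$, where $g'$ lies in its
cyclic group and $g,g''$ have bounded length. So there is a set $K\ni1$, a union
of boundedly many left cosets of cyclic subgroups of $S$, which contains all
these elements $y^{-1}y'$, for all components. Note that $|K|=O(p)$.

\smallskip\noindent\emph{Step 1: A pattern of edges.}
Fix $D$ and an active pebble $i$. For active $j$, let $d_j\in S$ be the element,
if one exists, with $h_j=d_j^{-1}h_id_j$ for all $h\in H_D$. It is unique, as
$S$ has trivial center, and $d_i=1$. Choose loops $u,v$ such that $u_i,v_i$ do
not commute. For $1\leq t\leq27\cdot5^k$, put $\lambda_t=u^{t+1}v^2$ and
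$\mu_t=(\lambda_t)_i$. Commutation is transitive on $F\setminus\{1\}$, so
nonzero powers of different $\mu_t$ do not commute. No $\mu_t$ is a proper
power: by the theorem of Lyndon and Sch\"utzenberger \cite{ls}, an equation
$x^ly^m=z^n$ with $l,m,n\geq2$ in a free group implies that $x$ and $y$ commute.

The \emph{$t$-tour} of pebble $j$ from $y\in S$ is its closed walk in the Cayley
graph along $\lambda_t^N$. We count crossings of an edge with sign. The $t$-tour
of $i$ from $1$ crosses some edge $\epsilon_t$ a number of times which is prime
to $5$. To see this, write $\mu_t=\gamma\kappa\gamma^{-1}$ with $\kappa$
cyclically reduced, and let $n$ be the order of $\kappa$ in $S$. If two proper
prefixes of $\kappa$ differ in $S$ by a left factor in $\langle\kappa\rangle$,
their quotient commutes with $\kappa$, in $F$ by (S1). It is thus a power of
$\kappa$ in $F$, and the prefixes are equal. Hence $\kappa^n$ traces a simple
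cycle, whose edges have net crossing number $\pm N/n$.

All translates $\mu_t^n\epsilon_t$ have the same crossing number. We choose
translates $e_t=\mu_t^{n_t}\epsilon_t$, with initial vertices $y_t$, such that
for all $t\neq t'$,
\begin{description}
\item[\rm(a)] $e_t$ is not on the $t'$-tour of any $j$ from $d_j$, and
\item[\rm(b)] $y_t^{-1}y_{t'}\notin K$.
\end{description}
Choose the $n_t$ at random from $\{1,\ldots,L\}$, where $L$ is a large constant
fixed before $p$. A tour in (a) lies in boundedly many orbits of edges under
left multiplication by $\langle\mu_{t'}\rangle$. Each orbit contains at most one
of the $L$ candidates, since otherwise a bounded nonzero power of $\mu_t$ would
commute with $\mu_{t'}$. A failure of (b) puts
$\mu_t^{-n_t}\mu_{t'}^{n_{t'}}$ into one of boundedly many left cosets of cyclic
groups. If one coset accounts for the pairs $(n,n')$, $(n+l,n')$, and
$(n,n'+l')$ with $l,l'\neq0$, then $\mu_t^l$ commutes with $\mu_{t'}^{l'}$,
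contrary to (S1). So each of its pairs is alone in its row or in its column, and
there are at most $2L$ of them. The numbers of orbits and cosets do not depend
on $L$, so a suitable choice exists.

For each $t$, consider the vector of crossing numbers of $e_t$, modulo $5$, on
the $t$-tours of the pebbles $j$ from $d_j$. Some vector $(\nu_j)_j$ occurs for
27 indices, and $\nu_i\neq0$. Keep these indices and rename them by the letters
$s\in\Lambda$.

\smallskip\noindent\emph{Step 2: Placing the patterns.}
For each pair $(D,i)$, choose elements $h^{(1)},\ldots,h^{(9k+3)}$ of $H_D$
uniformly and independently. For each $t$, mark the edges $h^{(t)}_ie_s$ by $s$;
they form a \emph{cluster}. Each $h^{(t)}_i$ is uniform in $S$. Thus, with
probability tending to $1$, no marked edge is incident with $1$, and (b) holds
for any two marked edges. In particular, they are distinct, and a rigid pebble
meets at most one of them while control stays in one component.

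Fix $(D,i)$ and a tuple $x$ of $S$-coordinates of the non-jumping pebbles with
$x_i=1$. The \emph{escort} consists of all active $j$ with $x_j=d_j$; it
includes $i$. Call $t$ \emph{good} for $x$ if, along each $\lambda_s^N$ started
from $xh^{(t)}$,
\begin{description}
\item[\rm(G1)] no active pebble crosses an edge of any cluster other than
cluster $t$,
\item[\rm(G2)] no active pebble outside the escort crosses an edge of cluster
$t$, and
\item[\rm(G3)] in each configuration, the members of the escort have distance
more than $2r$, in the Cayley graph, from all non-jumping pebbles outside it.
\end{description}

Given any other cluster, (G1) excludes $O(p)$ values of the uniform element
$x_jh^{(t)}_j$, for each active $j$. Next, let $j$ be outside the escort. If it
violates (G2) or (G3), then $\xi=(h^{(t)}_i)^{-1}x_jh^{(t)}_j$ lies in one of
boundedly many fixed sets of the form
\[
\{\beta\,(\lambda_s)_j^{-n}\mid n\in\mathbb Z\}\quad\mbox{or}\quad
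\{\mu_s^n\,\beta\,(\lambda_s)_j^{-n}\mid n\in\mathbb Z\},\qquad\beta\in S.
\]
The elements $h_i$ with $h\in H_D$ and $h_j=1$ form a normal subgroup of $S$. If
it is $S$, then $\xi$ is uniform in $S$, and the above sets have at most $p^2$
elements each. If it is trivial, then $S$ is a quotient of the $j$-th projection
of $H_D$. In this case $h_j=\delta^{-1}h_i\delta$ for all $h$, with
$\delta\in\mathrm{PGL}_2(p)$, and the sets have at most $p$ elements each. Since
$j$ is outside the escort, $x_j\neq\delta$. So $\xi\delta^{-1}$ is uniform among
the at least $N/(2p+2)$ conjugates of $x_j\delta^{-1}$ under $S$. In all cases,
a violation has probability $O(1/p)$.

Suppose no $t$ is good for $x$, and pick a violation for each $t$. It involves
at most one other cluster. Graphs of out-degree at most one are 3-colorable, so
there is a set $I$ of $3k+1$ indices whose violations involve no other index in
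$I$. For fixed $I$, and fixed values of all other random elements, these events
are independent. The total probability is thus $O(p^{-3k-1})$. There are fewer
than $p^{3k}$ tuples $x$. Hence, for large $p$, some placement has all
properties above and offers a good $t$ for every $D$, $i$, and $x$. The
conditions are decidable, so $p$ and the placement can be found by search.

From a good position, $\lambda_s^N$ restores all $S$-coordinates and, by (a) and
(G1), applies $s^{\nu_j}$ to the $W$-coordinate of each member $j$ of the
escort. For the state added at the beginning, this shows that $\gad(Z')$ is
connected whenever $Z'$ is. So we have a gadget.

\smallskip\noindent\emph{Step 3: Relocating an active pebble.}
We disregard jumping pebbles in this step. Suppose that control is at the base,
that the $S$-coordinates are $xh^{(t)}$ with $t$ good, and that the
$Z'$-coordinates are $R_0$-scattered, for a sufficiently large computable $R_0$.
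We claim that pebble $i$ can be given any unoccupied $W$-coordinate, by a loop
which restores all other coordinates and keeps the pebbles $2r$-scattered.

Take a three-cycle which makes the desired move and fixes the $W$-coordinates of
the other pebbles. Apply Lemma~\ref{lem:word} with $\nu=\nu_i$, and replace each
letter $s$ by $\lambda_s^N$. On each member of the escort, the resulting loop
acts as the three-cycle or as the identity. Other active pebbles cross no marked
edge. On a rigid pebble, each $\lambda_s^N$ acts as a power of one fixed
permutation of order five, so the total effect is trivial.

Pebbles outside the escort stay within distance $1$ of their $Z'$-coordinates,
so they stay apart from each other. By (G3), they stay apart from the escort.
Suppose that two members $j,j'$ of the escort come within distance $2r$. At the
start of the current $\lambda_s$, their positions then satisfy $z_{j'}=z_jg$,
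for some $g\in F$ of bounded length. Thus $g=d_j^{-1}d_{j'}$ in $S$. For all
$s'\in\Lambda$, it follows that
$(\lambda_{s'})_{j'}=g^{-1}(\lambda_{s'})_jg$ in $S$, and in $F$ by (S1). So
$z_{j'}=z_jg$ held already at the start of the relocation, which is impossible
for large $R_0$.

\smallskip\noindent\emph{Step 4: The relation $\Theta$.}
The \emph{profile} of a configuration in $D$ consists of its control state, the
positions of the rigid pebbles, and the $S$-coordinates of the active ones.
Edges act injectively on profiles, and at most $M=|D|(5N)^{k+1}$ profiles are
reachable from a given one. Reachability of profiles is symmetric, since each
path extends to a closed path, some power of which restores the profile. Let
$\Theta(c,c')$ say that a path in $D$ of length at most $M$ leads from the
profile of $c$ to that of $c'$. This is quantifier-free over $Z'$, and it holds
if there is a flight.

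Conversely, assume $\Theta(c,c')$. Choose a path between the two profiles which
first traverses all edges of $D$, then makes two rounds, each visiting a good
position for every active pebble, and then traverses all edges of $D$ again. By
symmetry and Step~2, such a path exists, with a computable bound on its length.
Let $R$ exceed $R_0+2r$ by twice the distance a pebble can walk along such a
path.

In the first round, relocate each active pebble to a point whose $Z'$-coordinate
is remote from those in $c$ and $c'$ and from the earlier choices. In the second
round, relocate it to the point from which the rest of the path takes it to its
position in $c'$. This point has the right $S$-coordinate, as the profiles
agree. Between relocations, up to the end of the first round, each non-jumping
pebble is remote or near its position in $c$. Afterwards it is remote or near
its position in $c'$. So Step~3 applies each time.

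The entire path is now fixed. The last jump of each jumping pebble is determined
by $c'$. Choose the targets of all other jumps successively, so far away that
the pebble stays away from all other points in use until it jumps again. This is
possible, as the graph is infinite and has bounded degree. First jumps precede
all relocations and last jumps follow them, so the choice of $R$ covers the
remaining parts of the path. We obtain a flight from $c$ to $c'$. \eop
\end{proof}

\subsection{Eliminating transitive closure}

\begin{lemma}\label{lem:elim}
Given finitely many {\rm FO(TC)} formulas, one can compute a finite sequence of
gadgets, and quantifier-free formulas which are equivalent, in every infinite
connected graph, to the translations of the given formulas through these
gadgets.
\end{lemma}

\begin{proof}
By induction on the nesting depth, it suffices to treat quantifiers and closures
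applied to quantifier-free formulas. Write their atoms as $x=yg$, where $x,y$
are variables or $o$, and let $r\geq 1$ bound the length of all $g$.

In an infinite graph of girth exceeding $r$, a quantifier $\exists y$ is
eliminated by cases. Either $y=xg$, where $x$ is another variable or $o$ and
$|g|\leq r$; or $y$ is none of these points, and then the truth of each atom
involving $y$ is known. A gadget from Lemma~\ref{lem:flight} provides this
girth. So the claim holds for first-order formulas.

Parameters of a system can be treated as further coordinates, and finitely many
systems can be combined by disjoint union. It remains to treat one
quantifier-free system, by induction on its dimension $k$.

\smallskip\noindent{\sc Induction Base.}
For $k=0$, reachability is a Boolean combination of the finitely many edge
conditions.

\smallskip\noindent{\sc Induction Step.}
Consider a step between two $2r$-scattered configurations, in a graph of girth
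exceeding $2r$. Each new position either has distance more than $r$ from all old
ones, or equals $xg$ for a unique old position $x$ and a unique $g$ with
$|g|\leq r$. No old position is used twice. These data and the control states
determine whether the step is permitted. By keeping a permutation of the pebbles
in the control state, we may assume that in such steps each pebble either jumps
or continues from its own position. These steps are then exactly the steps of a
walker.

Apply Lemma~\ref{lem:flight}. Call a configuration \emph{far} if its
$Z'$-coordinates are $R$-scattered, and \emph{near} otherwise. Restrict $\Theta$
to far configurations within one component of the walker, so that
$\Theta\subseteq{\to^*}$. Let $\Xi$ be the $(2|C|+2)$-fold composition of the
union of $\to$, $\Theta$, and the identity. It is first-order definable over
$Z'$ and contained in $\to^*$. A path of far configurations visits at most $|C|$
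components. Hence $\Xi$ relates the endpoints of each path whose inner
configurations are all far. If $\Xi_0$ is the restriction of $\Xi$ to near
configurations, then
\[
{\to^*}\;=\;\Xi\,\cup\,(\Xi\circ\Xi_0^*\circ\Xi).
\]
In a near configuration, one $Z'$-coordinate is obtained from another, or from
$o$, by a word of length at most $R$. Keeping this information in the control
state turns $\Xi_0$ into a system of dimension $k-1$ over $Z'$. We make it
quantifier-free by the first-order case, apply the induction hypothesis, and
eliminate the remaining quantifiers. \eop
\end{proof}

\begin{proof}[of Theorem~\ref{thm:graph}]
Enumerate all FO(TC) sentences, and compute gadgets $\gad_0,\gad_1,\ldots$ as
follows. Translate the next sentence through the gadgets chosen so far, and
append those supplied by Lemma~\ref{lem:elim}. The sentence becomes a Boolean
combination of equations $og=o$. One more gadget, of sufficiently large girth,
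determines their truth values.

It remains to find infinite connected graphs $Z_n$ with $Z_n=\gad_n(Z_{n+1})$.
Let $Y_n=S_n\times\{1,\ldots,5\}$, where $S_n$ is the group of $\gad_n$. Let
$Z_n$ consist of all sequences in $Y_n\times Y_{n+1}\times\cdots$ which are
eventually $(1,1)$; the constant sequence is the root. The definition of
$\gad_n$ describes the action of a generator or its inverse by at most one
recursive call on the tail. There is no call if the first entry is $(1,1)$. So
the recursion terminates, and defines a computable action of $F$. Since gadgets
preserve connectedness, a sequence is connected to the root whenever its tail
is. By induction on the position of the last entry different from $(1,1)$, each
$Z_n$ is connected. Hence the computed truth values are correct in $Z_0$. The
girth of $\gad_0(Z_1)$ gives $oa\neq o$.

Finally, consider an infinite path of a definable system. We may include all
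formulas in the enumeration, so that $\to^*$ is quantifier-free over some $Z_n$.
Let $r$ bound the words in its description. Pass to an infinite subsequence in
which all configurations have the same finite coordinates and satisfy the same
equations with words of length at most $r$, and in which each $Z_n$-coordinate
is constant or tends to infinity. Choose two members $c_i,c_j$, with $i<j$, such
that the nonconstant coordinates of $c_j$ have distance more than $r$ from those
of $c_i$. Then $(c_i,c_j)$ and $(c_j,c_i)$ satisfy the same such equations.
Since $c_i\to^*c_j$, also $c_j\to^*c_i$. \eop
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exception}]
Give each atom $q$ a pebble on the graph of Theorem~\ref{thm:graph}, initially
at $o$. The programs $\{q\la\}$, $\{\neg q\la\}$, $\{q\la q\}$, and
$\{\neg q\la\neg q\}$ move it by $a$, $a^{-1}$, $b$, and $b^{-1}$, respectively.
All other programs are ignored. A rule is believed iff it is true in the
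interpretation consisting of the atoms whose pebble is not at $o$. This operator
is computable, modular, and always consistent. Two distinct points are separated
by a word which takes one of them to $o$. So the state graph over $\{q\}$ is
infinite, and the operator is not local.

The evolution of a deterministic policy over $B$ is the unfolding of a
quantifier-free system of dimension $|B|$, on which each atomic \textsf{EKBL}
formula is quantifier-free. The operators $\mathsf{EX}$ and $\E(\cdot\U\cdot)$
are expressible in FO(TC). By the last part of Theorem~\ref{thm:graph},
$\mathsf{EG}\,\chi$ holds iff a path of configurations satisfying $\chi$ leads
to a cycle of such configurations, which is expressible too. These three
operators generate CTL. So \tempevo\ reduces to a decidable theory. \eop
\end{proof}

Table~\ref{table} summarizes the results. Its second row follows from the proof
of Theorem~\ref{thm:main} in Section~\ref{sec:finish}.

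\begin{table}[t]
\caption{Reasoning under computable modular belief operators.}\label{table}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
~operator & ~\tempevo~ & ~\tempevo, counter~ & ~\tempsel~\\
\hline\hline
~effectively local & decidable & decidable & decidable\\
~local, not effectively~ & undecidable & undecidable & undecidable\\
~periodic, not local & ~decidable for some~ & undecidable &
  ~$\Sigma^1_1$-complete~\\
~not periodic & undecidable & undecidable & ~$\Sigma^1_1$-complete~\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Related Work and Conclusion}\label{sec:conclusion}

Evolution frames, \textsf{EKBL}, locality, and the use of selection functions
all come from \cite{efst}. The lower bounds there are obtained from particular
frames, whereas ours hold for each operator which lacks the relevant property.
Slota and Leite \cite{sl} show how to condense update sequences into single
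programs under two causal rejection semantics. Sauerwald and Beierle \cite{sb}
prove that iterated belief revision is Turing complete, by building a given
Turing machine into a revision operator. In our reductions the operator is fixed
and arbitrary, and the machine resides in the policy.

The closest precedent for Theorem~\ref{thm:main} that we know is due to
Zetzsche, Kuske, and Lohrey \cite{zkl}. They show that every non-regular
language generates the arithmetical hierarchy under Boolean operations and
rational transductions, and they too turn infinitely many Myhill--Nerode classes
into counters. Transductions can read and rewrite stored words, while our
policies can only append to a fixed number of histories. Our races are a form of
stage comparison \cite{mosch}, and enforcing a simulation by objections is a
familiar technique (cf.\ \cite{js}).

Section~\ref{sec:exception} draws on the theory of pebble automata. Cook and
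Rackoff \cite{cr} confine deterministic automata by means of groups with small
element orders, using an induction on the ways in which pebbles meet. Salo and
T\"orm\"a \cite{st} relate the power of multi-head automata on groups to
torsion. Hofmann and Ramyaa \cite{hr} show that nondeterministic automata can
order many families of Cayley graphs, including those of Cook and Rackoff.
Lemma~\ref{lem:flight} handles nondeterminism by giving a pebble which cannot be
confined so much freedom that its position carries no further information. The
recursive action on sequences follows the style of self-similar torsion groups
\cite{grig}.

\subsection{Further work}

For modular propositional semantics, computability and effective locality are
exactly what is needed to reason about nondeterministic policies, or about
deterministic policies with a counter. For deterministic policies without a
counter, we have shown that periodicity is necessary and locality is not. We
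have no exact characterization in this case, and the operator of
Theorem~\ref{thm:exception} is artificial. It would be useful to find a natural
postulate on updates which excludes it.

Our reductions use up to eight copies of the alphabet which witnesses
non-locality, and we do not know the least possible number. We also leave open
whether Theorem~\ref{thm:avoid} holds without its consistency assumption.

\end{document}
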